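# The Cost of Starting Point Invariance in Left-to-Right Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed contour has no first symbol, so a Hidden Markov Model (HMM) must score all its cyclic shifts. For a linear model with $n$ states and a contour of length $m$, the best shift is known to be computable in $O(mn\log n)$ time. We determine how far such savings extend.

For left-to-right models whose states share a fixed, finitely supported distribution of jump lengths, with self transitions, we prove a dichotomy. If the distribution is log-concave, the cyclic Viterbi score takes $O(mn\log\log n)$ time, as it does for every linear model. Otherwise, the minimum-weight triangle problem reduces to it, and over a fixed alphabet minimum-weight clique problems do.

For linear models, we also determine the cost of the exact Forward sum over all shifts, when $m\ge 6n$ and the emission values are independent inputs. It is $\Theta(mn^2)$ if only additions and multiplications of positive numbers are allowed. With unrestricted arithmetic it is $mn^{\omega-1+o(1)}$, where $\omega$ is the exponent of matrix multiplication.

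**Keywords:** Cyclic Sequences, Hidden Markov Models, Viterbi Algorithm, Forward Algorithm, Lower Bounds.

## 1 Introduction

Contours are often classified by coding them as sequences and scoring them with one HMM per class. The code depends on the point at which the contour is opened. The dependence disappears if all starting points are tried, but a separate evaluation for each of them is expensive.

Palazón, Marzal and Vilar [1] showed that most of this expense can be avoided for linear models, in which a state either repeats or passes to its successor. Optimal alignments for different starting points need not cross. The divide and conquer method of Maes [2], which goes back to Fuchs, Kedem and Uselton [3], then finds the best one in $O(mn\log n)$ time.

Two standard tools fall outside this method. The first is the skip transition, usual in left-to-right models [4], which destroys the planarity of the trellis. The second is the Forward sum, on which Baum-Welch training rests. It is asserted in [1], without proof, that this training needs $n$ times more time for cyclic sequences; the same authors later developed EM training for cyclic strings [5].

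When, then, is starting point invariance almost free? We prove four results.

1. For linear models, and for models with a fixed log-concave distribution of jump lengths, the cyclic Viterbi score takes $O(mn\log\log n)$ time (Theorem 1). The same bound holds for the cyclic edit distance with arbitrary real costs.
2. For *every* other fixed jump distribution, a nearly quadratic algorithm would find minimum-weight triangles in nearly quadratic time. Over a fixed alphabet it would give a corresponding algorithm for minimum-weight cliques (Theorem 2).
3. For linear models, the exact cyclic Forward sum takes $mn^{\omega-1+o(1)}$ arithmetic operations, and this is optimal (Theorem 3).
4. With additions and multiplications of positive numbers alone, it takes $\Theta(mn^2)$ operations (Theorem 4).

The second result is a reduction. The lower bounds in the last two are unconditional; they assume $m\ge 6n$ and treat the $mn$ emission values as independent inputs. They show that the assertion in [1] is true for sum-product recursions and false for general arithmetic. In that setting, an exact algorithm with $mn^{1+o(1)}$ operations exists if and only if $\omega=2$.

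Several ideas come from earlier work. Theorem 1 runs divide and conquer on a compressed graph, as Italiano et al. [6] did for planar minimum cuts, and it uses products of Monge matrices [7,8]. We know of no earlier statement of this bound for cyclic alignment with arbitrary real costs. Backurs and Tzamos [9] reduced shortest path and clique problems to ordinary Viterbi decoding with general transition graphs, and Abboud, Backurs and Vassilevska Williams [10] coded cliques in strings. In Theorem 2 the transitions are prescribed and ordinary decoding takes $O(mn)$ time, so any cost beyond that is due to the unknown starting point. Theorem 3 uses Strassen's link between programs and tensor rank [11], and Theorem 4 uses the parse trees of Jerrum and Snir [12].

Sections 2 and 3 introduce the models and their cyclic scores. Sections 4 and 5 prove the two sides of the dichotomy. Sections 6 and 7 deal with the Forward sum, and Section 8 concludes.

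## 2 Left-to-Right Models

A model $\lambda$ has emitting states $1,\dots,n$ and a final non-emitting state $n+1$. State $j$ emits the symbol $v$ with probability $b_j(v)$. The transition probability $a_{ij}$ vanishes unless $0\le j-i\le d$, where $d\ge1$ is a constant. The model is *linear* if $d=1$.

An *alignment* of $x=x_1\dots x_m$ is a sequence $1=j_1\le\dots\le j_m<j_{m+1}=n+1$. Its probability is $\prod_t b_{j_t}(x_t)\,a_{j_tj_{t+1}}$. We assume $m\ge n/d$, since otherwise no alignment has positive probability.

**Definition 1.** A *jump law* is a probability vector $q=(q_0,\dots,q_d)$ with $q_0,q_d>0$ whose support $J$ has greatest common divisor 1. A model *has law* $q$ if $a_{ij}=q_{j-i}$ for $i\le n$ and $j\le n+1$; runs that jump beyond $n+1$ are discarded. The law is *log-concave* if $J=\{0,\dots,d\}$ and $q_e^2\ge q_{e-1}q_{e+1}$ for $0<e<d$.

The condition on the divisor only excludes unreachable states. With one skip, for instance, $(0.5,0.4,0.1)$ is log-concave and $(0.6,0.2,0.2)$ is not.

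Operations on real numbers have unit cost. For Viterbi scores, probabilities are supplied as *costs*, that is, as negative logarithms. Emission values are needed only for the symbols that occur in $x$.

## 3 Scores of Cyclic Sequences

Let $\sigma(x)=x_2\dots x_mx_1$.

**Definition 2.** Consider all pairs formed by a shift $0\le s<m$ and an alignment of $\sigma^s(x)$. The *cyclic Viterbi score* $V$ is the maximum of their probabilities, and the *cyclic Forward sum* $F$ is the sum.

For linear models, $V$ is the score of [1]. The value $F/m$ is the likelihood under a uniformly random starting point.

It is convenient to repeat the model periodically. Identify state $n+1$ with a new copy of state 1, and put $a_{i+n,j+n}=a_{ij}$ and $b_{j+n}=b_j$. No transition jumps over a copy of state 1. Write $w(t,j)=b_j(x_t)$. A *closed path* is a sequence $j_1\le\dots\le j_{m+1}=j_1+n$ with $1\le j_1\le n$. Its weight is $\prod_t w(t,j_t)a_{j_tj_{t+1}}$.

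**Lemma 1.** $V$ is the maximum, and $F$ is the sum, of the weights of the closed paths.

*Proof:* A closed path of nonzero weight has exactly one index $t$ with $j_t\le n<j_{t+1}$, and there $j_{t+1}=n+1$. Opening it at that step gives an alignment of $\sigma^{t\bmod m}(x)$ with the same weight. The construction is reversible. □

Let $U=(a_{ij})$, and let $D_t$ be the diagonal matrix with entries $w(t,j)$. Both are indexed by $\mathbb Z$ and have period $n$. Lemma 1 gives

$$F=\tau(D_1UD_2U\cdots D_mU),\qquad \tau(X)=\sum_{i=1}^nX_{i,i+n}.\tag{1}$$

The same formula gives $-\ln V$ in the $(\min,+)$ semiring.

**Lemma 2.** If $b\times b$ matrices can be multiplied in $O(b^\alpha)$ operations, with $\alpha>2$, then $F$ can be computed in $O(mn^{\alpha-1})$ operations. The same holds for $V$ and $(\min,+)$ products.

*Proof:* Evaluate (1) along a balanced tree, discarding entries with $j-i>n$. A product of two periodic matrices of bandwidth $b\le n$ needs $O(n/b)$ block products. The level at which the bandwidth is $b$ has $O(m/b)$ such products and costs $O(mnb^{\alpha-2})$. These costs form a geometric series. After the bandwidth reaches $n$, there remain $O(m/n)$ products, each of cost $O(n^\alpha)$. □

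Ordinary matrix multiplication thus gives $O(mn^2)$, against $O(mn)$ for a known starting point.

**Problem 1.** For which models, and with which operations, can $V$ and $F$ be computed in time close to $mn$?

## 4 The Viterbi Score for Log-Concave Laws

Call $C$ a *Monge matrix of bandwidth $b$* if $C(i,j)$ is finite exactly when $0\le j-i\le b$, and

$$C(i,j)+C(i',j')\le C(i,j')+C(i',j)\qquad(i<i',\ j<j').\tag{2}$$

In a trellis whose steps satisfy (2), the pointwise minimum and maximum of two paths together cost no more than the two paths. In particular, a $(\min,+)$ product of Monge matrices is Monge, and the bandwidths add.

The SMAWK algorithm [7] finds all row minima of a totally monotone $k\times l$ matrix in $O(k+l)$ time. It therefore computes $\min_i(y_i+C(i,j))$, for finite $y_i$ and for $i$ and $j$ in given intervals, in time linear in their lengths. To apply it, rank the entries outside the band after all others, in order of their distance to the band. This distance also satisfies (2), and total monotonicity is preserved.

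**Lemma 3.** Let $C_1,\dots,C_m$ be Monge matrices of constant bandwidth $d$, indexed by $\{0,\dots,2n\}$, with $m\ge n/d$. All entries $(i,i+n)$ of their $(\min,+)$ product can be computed in $O(mn\log\log n)$ time.

*Proof:* Divide the matrices into groups of $r=\lceil\log_2 n\rceil$ consecutive ones, and multiply each group along a balanced tree. A product of bandwidth $b$ takes $O(b)$ time per row. Each level of the trees therefore takes $O(mn)$ time in total, and this phase takes $O(mn\log r)$. It leaves a Monge trellis with $L=\lceil m/r\rceil$ steps.

On this trellis we use Maes' recursion. Compute optimal paths $\pi_0$ from $0$ to $n$ and $\pi_n$ from $n$ to $2n$. Clearly $\pi_0\le\pi_n$.

Suppose that optimal paths $\pi_i\le\pi_{i'}$ are known, and let $\rho$ be optimal for $k=\lfloor(i+i')/2\rfloor$. The path $\min(\rho,\pi_i)$ costs at least as much as $\pi_i$, so $\max(\rho,\pi_i)$ is optimal for $k$. In the same way, its minimum with $\pi_{i'}$ is optimal. We may thus search for $\pi_k$ between $\pi_i$ and $\pi_{i'}$.

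The reachable positions in this region form an interval at each step. With SMAWK, the search takes $O\big(\sum_t(\pi_{i'}(t)-\pi_i(t)+1)\big)$ time. These sums total $O(Ln)$ at each depth of the recursion. The second phase takes $O(Ln\log n)=O(mn)$ time. □

**Theorem 1.** For every linear model, and for every model with a fixed log-concave law, $V$ and an optimal alignment can be computed in $O(mn\log\log n)$ time.

*Proof:* Put $C_t(i,j)=-\ln w(t,i)-\ln a_{ij}$. Let $K$ exceed the cost of every path of nonzero weight.

For a linear model, replace the infinite entries inside the band by $K$. Condition (2) holds because its right side is always infinite.

For a log-concave law, the function $-\ln q_{j-i}$ satisfies (2). So does the emission cost, which depends only on $i$; we replace it by $K$ when it is infinite. To exclude jumps over a copy $p$ of state 1, add $K$ whenever $i<p<j$. This penalty also satisfies (2).

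Lemmas 1 and 3 now give $V$ and the best initial state. One ordinary Viterbi run recovers the alignment. □

**Corollary 1.** For strings $x,y$ of lengths $m\ge n$ and arbitrary real costs on the edges of the edit graph, the edit distances from $x$ to all cyclic shifts of $y$ can be computed in $O(mn\log\log n)$ time.

*Proof:* We need the distances from $(0,s)$ to $(m,s+n)$ in the edit graph of $x$ and $yy$. Extend it to rows $i<0$ and $i>m$ by edges $(i,j)\to(i+1,j)$ of cost zero. Place $(i,j)$ at time $i+j$ and position $2j$, and subdivide each diagonal edge at an odd position. The required paths now run from position $2s$ at time 0 to position $2s+2n$ at time $m+2n$, with jumps 0, 1 and 2.

For a large $K$, give cost $2K$ to the jumps 0 and 2 from odd positions, and cost $K$ to the other missing jumps. Whenever the right side of (2) is finite, it contains a term $2K$. Its left side consists of two jumps of length 1, one of them from an odd position. We may put the whole cost of each diagonal, present or missing, on its first half, so the left side is at most $K$. Hence (2) holds and Lemma 3 applies. □

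## 5 The Viterbi Score for All Other Laws

When log-concavity fails, two paths can cross more cheaply than they can exchange their continuations. We use this to build a lattice in which changing direction has a price.

**Definition 3.** The *turn lattice* has cells $(T,h)$ with $T\in\mathbb Z$ and $0\le h\le H$. We call $h$ the *height*. From $(T,h)$, a *slow* edge leads to $(T+1,h+1)$ and a *fast* edge leads to $(T+1,h+2)$.

An instance consists of a word $z_0\dots z_{\mu-1}$ over an alphabet $\Gamma$, repeated periodically, and a table of weights in $\mathbb R\cup\{\infty\}$. The weight of an edge leaving $(T,h)$ depends on $z_T$, on $h$ and on the type of the edge.

A *tour* is a path from some $(T,0)$ to $(T+\mu,H)$ whose first edge is slow. A *turn* is a change of type between consecutive edges, where the last edge is followed by the first. For a penalty $\gamma$, the cost of a tour is its weight plus $\gamma$ times its number of turns.

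**Lemma 4.** Let $q$ be a jump law that is not log-concave. There are constants $\gamma>0$, $P$ and $\Delta$ with the following property. Every instance can be converted, in linear time, into a model with law $q$ and $\Delta H$ states and a sequence of length $P\mu$, over $P|\Gamma|+1$ symbols, such that $-\ln V$ is the least cost of a tour plus a known constant.

*Proof:* Put $c_e=-\ln q_e$. There are $e_1<e_2<e_3$ in $J$ with

$$\kappa=c_{e_2}+c_{e_1+e_3-e_2}-c_{e_1}-c_{e_3}\in(0,\infty].$$

If $J=\{0,\dots,d\}$, this is the failure of log-concavity. Otherwise $J$ is not an arithmetic progression. It then has three successive elements with unequal gaps, and for these $e_1+e_3-e_2\notin J$. Put $\gamma=\min(1,\kappa/2)$ and $\delta=e_2-e_1$.

*Two wires.* A *wire* is a path in the trellis with jumps in $J$. All nodes outside the chosen wires will have emission probability zero.

Consider two wires whose states differ by $y\ge1$. In a *move* $(a,b)$, the lower wire jumps $a$ and the upper one jumps $b$. Changing wires during this move needs a jump of $y+b$ or $a-y$. Neither is possible if $y>d$ or if $(a,b)=(0,d)$. We call these moves *safe*.

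When $y=\delta$, we call the move $(e_3,e_1)$ a *crossing*. It reverses the order of the wires and leaves them at distance $e_3-e_2$. Changing from the initially lower wire to the other needs the jump $e_2$. The opposite change needs the jump $e_1+e_3-e_2$.

Safe moves can restore the distance $\delta$ after a crossing. First make the move $(0,d)$. Next make at most $d$ moves $(0,e)$ to reach the residue of $\delta$ modulo $d$, which is possible because $\gcd J=1$. Finally, repeat $(d,0)$.

Link three crossings in this way and call the result a *junction*. One wire, $\varphi$, enters it at distance $\delta$ below the other, $\psi$, and leaves it above $\psi$.

*A periodic arrangement.* Fix a sufficiently large $\Delta$ and continue the two wires as follows.

- Make the move $(0,d)$.
- Make moves $(e,e)$ until $\psi$ has advanced exactly $\Delta$ states since entering the junction. Include two consecutive moves $(d,d)$, and let $p^*$ be the time between them. This is possible because every large integer is a sum of elements of $J$.
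- Make at most $d$ moves $(0,e)$ to obtain $\varphi-\psi\equiv\Delta-\delta\pmod d$.
- Repeat $(0,d)$ until $\varphi-\psi=\Delta-\delta$.

Let $P$ be the total duration. Then $\psi(P)=\psi(0)+\Delta$ and $\varphi(P)=\varphi(0)+2\Delta$. As wire nodes, take all pairs

$$(TP+p,\ h\Delta+\psi(p))\quad\text{and}\quad(TP+p,\ h\Delta+\varphi(p)),\qquad 0\le p<P.$$

For large $\Delta$, every move is safe for every pair of wires, apart from the crossings inside the junctions. In particular, during the last stage $\varphi$ is more than $d$ below $\psi+\Delta$ before each move. The junction with indices $(T,h)$ is joined by $\psi$ to $(T+1,h+1)$ and by $\varphi$ to $(T+1,h+2)$. We have obtained the turn lattice.

*Costs.* At each step, the transitions between wire nodes form isolated edges and crossings. Assign two numbers, $\mathrm{in}$ and $\mathrm{out}$, to each node. Define the reduced cost of a jump $e$ from $u$ to $v$ as $\mathrm{out}(u)+c_e+\mathrm{in}(v)$.

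Choose these numbers so that wire edges have reduced cost 0, and so that in each crossing the change from the initially lower wire has reduced cost $\gamma$. The prescribed edges form a forest, so this can be done, identically in all translates. The opposite change then has reduced cost $\kappa-\gamma\ge\gamma$.

Each of the two wires is the lower one before some crossing of a junction. Hence the least reduced cost of passing a junction is 0 without a turn and $\gamma$ with one.

Give each wire node the emission cost $\mathrm{in}+\mathrm{out}$. Add the weight of each lattice edge to its node with $p=p^*$.

*The model.* Number the states so that $\psi(p^*)=1$, and put $n=\Delta H$. In state 1, forbid all nodes except those with $p=p^*$. Let the symbol at time $TP+p$ be $(z_T,p)$.

This symbol and the state determine whether a node lies on a wire and, if so, its type and its index $h$. They therefore determine its cost. Add a common constant to all costs so that the emission probabilities of each state sum to at most 1. Give the remaining probability to one unused symbol.

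An alignment of nonzero probability starts at phase $p^*$ on a slow edge leaving height 0. It ends $P\mu$ steps later, at the same phase of a slow edge leaving height $H$. The moves next to $p^*$ are $(d,d)$, so all intermediate nodes of such a path lie in states $2,\dots,n$.

These alignments are thus exactly the realisations of tours, and the last junction charges the closing turn. The first and last nodes have the same value of $\mathrm{in}$. Consequently, the cost of an alignment is the sum of its reduced costs and lattice weights, plus the common constant for each symbol. □

In the *minimum-weight triangle problem*, we are given an $N\times N$ matrix $W$ of polynomially bounded integers. We must minimise $W(X,Y)+W(Y,Z)+W(Z,X)$. In the *minimum-weight $3k$-clique problem*, the same kind of weights is given on the edges of a graph. In both problems, large weights represent loops and missing edges.

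**Theorem 2.** Let $q$ be a fixed jump law that is not log-concave, and let $\alpha\ge2$.

(i) Suppose that $V$ can be computed in $O((m+n)^\alpha)$ time for all models with law $q$. Then the minimum-weight triangle problem can be solved in $O(N^\alpha)$ time.

(ii) There is a finite alphabet, depending only on $q$, for which the following holds. Suppose that $V$ can be computed in $O((m+n)^\alpha)$ time for models with law $q$ over that alphabet. Then, for every fixed $k$, the minimum-weight $3k$-clique problem on $\nu$ vertices can be solved in $O(\nu^{\alpha(k+2)})$ time.

*Proof:* (i) By padding, assume that $N$ is odd. Index $W$ by residues modulo $N$. Take $\mu=7N$, $H=10N$ and $z_T=T\bmod N$. Every tour has $4N$ slow edges and $3N$ fast edges. Label the cells by

$$u=h-T,\qquad v=2T-h.$$

A slow edge preserves $u$ and increases $v$ by 1. A fast edge does the opposite.

We place *gates* at heights $2N$, $6N$ and $8N$, and forbid the fast edges that jump over them. We also forbid slow edges leaving height $2N$, fast edges leaving height $6N$, and slow edges leaving any height from $8N$ onwards.

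Every tour of finite cost now has at least four turns. If it has exactly four, it consists of a slow, a fast, a slow and a fast run. Its three interior turns then have heights in $(0,2N]$, $(2N,6N]$ and $(6N,8N]$.

Define, with arguments of $W$ taken modulo $N$,

$$\Phi(T,h)=\begin{cases}-W(u,v),&h\le2N,\\ W(v,u),&2N<h\le6N,\\ -W(u,-v/2),&6N<h\le8N,\\ 0,&h>8N.\end{cases}$$

Give each allowed slow edge weight 0. Give each allowed fast edge the weight

$$\varepsilon\big(\Phi(T+1,h+2)-\Phi(T,h)\big).\tag{3}$$

Choose $\varepsilon>0$ inverse polynomial and small enough that every finite tour weight has absolute value below $\gamma$. The number of turns is even, so any tour with four turns is cheaper than any tour with more.

Consider a tour with four turns starting at $(T_0,0)$, and put $X=-T_0$. Its first two turns have labels $(X,Y)$ and $(Z,Y)$, for some $Y$ and $Z$. All its slow edges precede the third turn. That turn therefore has labels $(Z,2T_0+4N)\equiv(Z,-2X)$. The weights (3) telescope along the two fast runs, and the cost is

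$$4\gamma+\varepsilon\big(W(X,Y)+W(Y,Z)+W(Z,X)\big).\tag{4}$$

Conversely, every triple of residues occurs. Choose $T_0\equiv-X$. Choose the length of the first slow run among $2,4,\dots,2N$ to obtain $Y$. Choose the length of the first fast run among $N+1,\dots,2N$ to obtain $Z$. Then take all remaining slow edges, followed by all remaining fast edges. The interior turns have even heights in the three required intervals, so the gates are respected.

Lemma 4 produces a model and a sequence with $m,n=O(N)$, in $O(N^2)$ time. By (4), their score gives the minimum weight of a triangle.

(ii) Choose distinct odd primes $p_1,\dots,p_k\ge\nu$, each $O(\nu)$, and put $N=p_1\cdots p_k$. Let a residue $X$ represent the $k$ vertices $(X\bmod p_a)\bmod\nu$. By the Chinese remainder theorem, every $k$-tuple is represented.

Let $W(X,Y)$ be the total weight of the pairs inside $X$ and of the pairs between $X$ and $Y$. The sum in (4) is then the weight of the $3k$ chosen vertices. We use the instance of part (i) without writing out $W$.

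For fixed $h$, the weight (3) is a sum of functions, each depending on $T$ only modulo two of the primes. It can therefore be written as

$$\sum_{p=0}^{D-1}g_{h,p}\,\chi_p(T).\tag{5}$$

Here the $\chi_p$ are the indicators of the conditions "$T\equiv i\pmod{p_a}$ and $T\equiv j\pmod{p_b}$". Their number is $D=O(\nu^2)$, and we pad the list to make $D$ odd. All coefficients can be computed in $O(ND)$ time.

Now dilate the lattice by $D$. The letter at time $DT+p$ records the bit $\chi_p(T)$ and whether $p=0$, so four letters suffice. The fast edge leaving height $Dh+2p$, for $0\le p<D$, has weight $g_{h,p}$ times the current bit. This is well defined: since $D$ is odd, the number $Dh+2p$ determines $h$ and $p$. Other edges have weight 0.

Place the gates and prohibitions at $D$ times their former heights. In addition, allow a tour to leave height 0 or a gate only at times divisible by $D$. Choose $\varepsilon$ so that every finite tour weight in this larger lattice has absolute value below $\gamma$.

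In a tour with four turns, each run contains a cell whose coordinates are both divisible by $D$. At each turn, both labels are therefore divisible by $D$, and so are $T=u+v$ and $h=2u+v$. Such tours are exactly the dilations of the former tours with four turns. By (5), they have the same weights.

Lemma 4 gives $m,n=O(ND)=O(\nu^{k+2})$, over $4P+1$ symbols. □

Both reductions need $-\ln V$ only to within an inverse polynomial additive error. By (ii), any exponent $\alpha<\omega$ would improve, for large $k$, on the $\nu^{\omega k+o(1)}$ clique algorithm of Nešetřil and Poljak [13], and it would do so for weighted graphs. In the other direction, Lemma 2 reduces the computation of $V$ to $(\min,+)$ products. These are equivalent to minimum-weight triangles under subcubic reductions [14].

## 6 The Exact Forward Sum

From here on, models are linear and the $mn$ values $w(t,j)$ are independent inputs. All values in $(0,1/m)$ can occur when the symbols of $x$ are distinct and the alphabet has one further symbol.

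The *rank* of a trilinear form is the least number of products of three linear forms, one in each argument, that add up to it. Its *border rank* is the least $r$ such that it is a limit of forms of rank at most $r$. We use the following case of Schönhage's asymptotic sum inequality [15; 16, Chs. 15 and 20]. For independent $N\times N$ matrices with $N\ge2$, the form

$$\sum_{r=1}^R\operatorname{tr}(X_rY_rZ_r)\tag{6}$$

has border rank at least $RN^\omega$.

We shall find (6) inside the third derivative of $F$. Write $\Theta_w(\alpha_1,\alpha_2,\alpha_3)$ for the coefficient of $\epsilon_1\epsilon_2\epsilon_3$ in $F(w+\sum_i\epsilon_i\alpha_i)$. The first lemma is a standard argument.

**Lemma 5.** If a straight-line program computes $F$ with $s$ multiplications and divisions, then $\Theta_w$ has border rank at most $6s$ for every $w$.

*Proof:* First suppose that no divisor vanishes at $w$. Run the program modulo $\epsilon_1^2,\epsilon_2^2,\epsilon_3^2$. An intermediate value $f$ has a constant coefficient $f_0$, linear coefficients $f_i$, bilinear coefficients $f_{ij}$ and a trilinear coefficient $f_{123}$.

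Each multiplication or division imposes a relation $k=fg$. In a division, $f$ is the new value and $g_0\ne0$. The relation gives

$$k_{ij}=f_0g_{ij}+g_0f_{ij}+f_ig_j+f_jg_i.$$

By induction, all coefficients with index $ij$ lie in the span of the $2s$ products $f_ig_j$ and $f_jg_i$.

Similarly, $k_{123}-f_0g_{123}-g_0f_{123}$ is a sum of terms $f_{ij}g_l$ and $g_{ij}f_l$, where $\{i,j,l\}=\{1,2,3\}$. Thus $\Theta_w$ is a sum of the above $6s$ products, each multiplied by one linear form in the remaining argument.

Such points $w$ are dense, and $\Theta_w$ depends continuously on $w$. □

Take all transition probabilities equal to $1/2$. Up to a constant factor, (1) then holds with $U=I+E$, where $E_{i,i+1}=1$ and $E$ is zero elsewhere.

We work with upper triangular matrices of period $n$, discarding entries with $j-i>n$. In this algebra $U$ is invertible. Let $\mathcal Z$ be the space of matrices whose diagonals each sum to zero over a period. A *window* is a set of $n+1$ consecutive times.

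**Lemma 6.** For every window, each element of $\mathcal Z$ can be written as $\sum_tU^{t-1}H_tU^{1-t}$, where $t$ runs over the window and the $H_t$ are diagonal.

*Proof:* The matrices $EX$ and $XE$ have the same diagonal sums. Conjugation by $U$ therefore preserves these sums, and it is enough to consider the window $1,\dots,n+1$. Put

$$\partial X=UXU^{-1}-X=(EX-XE)U^{-1}.$$

Suppose that $X$ vanishes below its $e$-th diagonal and has entries $h_i$ there. Then $\partial X$ vanishes below its $(e+1)$-th diagonal and has entries $h_{i+1}-h_i$ there.

The cyclic difference operator is invertible on vectors with sum zero. Hence the lowest nonzero diagonal of any $X\in\mathcal Z$, say the $e$-th, can be cancelled by subtracting $\partial^eH$ for a diagonal $H\in\mathcal Z$. The remainder is still in $\mathcal Z$, and we repeat. Each $\partial^eH$ is a linear combination of the matrices $U^tHU^{-t}$ with $0\le t\le e\le n$. □

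**Theorem 3.** (i) For every $\eta>0$, the sum $F$ and all expected counts of a Baum-Welch iteration can be computed exactly in $O(mn^{\omega-1+\eta})$ arithmetic operations.

(ii) Let $n\ge20$ and $m\ge6n$. Any algorithm that computes $F$ exactly from the $w(t,j)$, using $+,-,\times,\div$, real constants and comparisons, needs $\Omega(mn^{\omega-1})$ operations. This holds even if all transition probabilities are $1/2$.

*Proof:* (i) Lemma 2 gives $F$. The expected number of uses of a parameter $\theta$ is $(\theta/F)\,\partial F/\partial\theta$. By the Baur-Strassen theorem [17], all first derivatives of a function cost only a constant factor more than the function.

(ii) Some branch of the algorithm is followed on a nonempty open set of inputs. It is a straight-line program that computes $F$ identically. Let $s$ be its length.

We examine $\Theta=\Theta_w$ at the point where all $w(t,j)=1$. Putting $D_t=I+H_t$ in (1) gives

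$$F=\tau\Big(\prod_{t=1}^m\big(I+U^{t-1}H_tU^{1-t}\big)\cdot U^m\Big).\tag{7}$$

Let $N=\lfloor n/10\rfloor$, and divide the first $10N$ states into ten consecutive blocks. For an $N\times N$ matrix $X$, let $X^{ab}$ be the periodic matrix with $X$ in block row $a$ and block column $b$. Define

$$\hat X=X^{12}-X^{56},\qquad \hat Y=Y^{23}-Y^{78},\qquad \hat Z=Z^{34}-Z^{9,10}.$$

These matrices lie in $\mathcal Z$. Of their six ordered products, only $\hat X\hat Y\hat Z=(XYZ)^{14}$ can be nonzero.

Let $R=\lfloor m/(5n+5)\rfloor\ge1$, and take $R$ successive groups of five disjoint windows. By Lemma 6, we can choose the $H_t$ so that the windows of group $r$ contribute, in this order,

$$\epsilon_1\hat X_r,\quad-\epsilon_3\hat Z_r,\quad\epsilon_2\hat Y_r,\quad-\epsilon_1\hat X_r,\quad\epsilon_3\hat Z_r.$$

The choice can be made linear in the matrices. Each window carries only one of the $\epsilon_i$. The coefficient of $\epsilon_1\epsilon_2\epsilon_3$ in (7) is therefore obtained by choosing one window of each kind and multiplying their contributions in time order.

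Only the order $X,Y,Z$ survives. The $X$ windows before $\hat Y_r$ add up to $\hat X_r$, because those of earlier groups cancel. Likewise, the $Z$ windows after it add up to $\hat Z_r$. So a linear substitution turns $\Theta$ into

$$\sum_{r=1}^R\tau\big((X_rY_rZ_r)^{14}U^m\big)=\sum_{r=1}^R\operatorname{tr}(X_rY_rZ_rG),\qquad G_{li}=\binom{m}{n-3N+i-l}.$$

By the Lindström-Gessel-Viennot lemma [18], $\det G$ counts the families of $N$ disjoint trellis paths of length $m$ from $N$ consecutive states to their translates by $n-3N$. Translates of a single path form such a family, so $G$ is invertible. Replacing $Z_r$ by $Z_rG^{-1}$ gives (6).

Linear substitutions do not increase border rank. Hence $6s\ge RN^\omega=\Omega(mn^{\omega-1})$. □

A recent preprint [19] gives $\omega\le9/4$. With that bound, an exact cyclic Baum-Welch iteration takes $O(mn^{5/4+\eta})$ operations.

## 7 The Forward Sum with Additions and Multiplications Only

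A *monotone program* is a straight-line program that applies $+$ and $\times$ to the $w(t,j)$ and to positive constants. The usual Forward recursion is one, and so is any rearrangement of it by the distributive law. We take all self and forward transition probabilities to be positive. The monomials of $F$ then correspond to the closed paths with jumps 0 and 1. Times are read modulo $m$ and states modulo $n$.

A *parse tree* is obtained by descending from the output and keeping one argument of each sum and both arguments of each product. Nothing cancels, so each parse tree yields a monomial of $F$. Fix one parse tree for each closed path, and say that the path *uses* the gates in it.

The subtree below a gate can be replaced by any other parse tree of that gate. Every monomial of $F$ has exactly one variable for each time. Hence all monomials of a used gate involve the same set of times.

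A product gate thus colours the times with three colours: those of its first argument, those of its second, and the rest. Call $t$ a *cut* of the gate if $t$ and $t+1$ have different colours.

**Lemma 7.** At a cut of a product gate, the states of all paths that use the gate lie in a set of two consecutive residues.

*Proof:* Fix one such path $\rho$, and let $\pi$ be another. By exchanging subtrees, we obtain a closed path that follows $\pi$ on the colour of $t$ and follows $\rho$ elsewhere. Hence $\pi(t)\in\{\rho(t+1)-1,\rho(t+1)\}$. □

**Theorem 4.** For $m\ge2n$, the smallest monotone program for $F$ has size $\Theta(mn^2)$.

*Proof:* The upper bound is Lemma 2 with $\alpha=3$. For the lower bound we may assume $n\ge200$, since $m-1$ operations are always necessary.

Take $\lfloor m/2n\rfloor$ successive time intervals of length $2n$. We find $\Omega(n^3)$ gates for each interval, and then show that no gate is counted more than twice.

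*A random path.* Measure time from the start of the interval. Choose $\alpha\in[0,n)$, $\beta\in[1/4,1/2]$ and $\theta\in[0,1/8]$ independently and uniformly. Put $f(t)=\alpha+\beta t+\theta t^2/n$ and

$$\pi(t)=\begin{cases}\lfloor f(t)\rfloor,&0\le t\le n,\\ \min\big(\pi(n)+t-n,\ \pi(0)+n\big),&n\le t\le m.\end{cases}$$

On $[0,n]$ we have $1/4\le f'\le3/4$, so $\pi$ is a closed path. Outside the interval it rests in state $\pi(0)$.

Let $t_1,t_2,t_3\in[0,n]$ be distinct integers, and let $Q$ be the product of their pairwise distances. The map from $(\alpha,\beta,\theta)$ to $(f(t_1),f(t_2),f(t_3))$ has determinant $\pm Q/n$. The parameter box has volume $n/32$, and $0\le f<2n$. Therefore

$$\Pr[\text{each }\pi(t_i)\text{ lies in two prescribed residues}]\le\frac{4^3\,n/Q}{n/32}=\frac{2048}{Q}.\tag{8}$$

*Selected gates.* Let the *size* of a gate be the number of its times in $\{1,\dots,n\}$. Descend the parse tree of $\pi$, choosing a larger argument at each product. The size at most halves at each step, so the first size not exceeding $2n/3$ is greater than $n/3$.

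Select the product gates on this descent whose size lies in $(n/6,2n/3]$ and whose smaller argument has size $\ell_g\ge1$. Then

$$\sum_{g\text{ selected}}\ell_g\ge n/6.\tag{9}$$

Call a gate *useful* for the interval if it is selected for some path. Within $\{1,\dots,n\}$, a useful gate has one colour with more than $n/12$ times, one with at least $n/3$, and one with $\ell_g$. All three have at least $\ell_g$.

*Three separated cuts.* Close $\{1,\dots,n\}$ into a cycle and consider its changes of colour. No colour has more than $11n/12$ times, so two changes are at cyclic distance at least $n/24$.

A third change is at distance at least $\ell_g/4$ from both. Otherwise, all changes would lie in two arcs containing fewer than $\ell_g$ times in total. Outside these arcs only two colours would occur, which is impossible. The third change is also at distance at least $n/48$ from one of the first two. The product of the three cyclic distances is thus $\Omega(n^2\ell_g)$.

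A change between $t$ and $t+1$, with $t<n$, is a cut. By Lemma 7, it confines $\pi(t)$ to two residues whenever $\pi$ uses $g$. A change between $n$ and 1 implies a cut at some time in $[n,m]$. By the definition of $\pi$, this confines either $\pi(n)$ or $\pi(0)$ to two prescribed residues.

Cyclic distances do not exceed ordinary ones. Applying (8) to at most two cases, we find that $\pi$ uses $g$ with probability $O(1/(n^2\ell_g))$. Taking expectations in (9) shows that $\Omega(n^3)$ gates are useful for the interval.

*Different intervals.* A useful gate has two different colours among the times in $(n/12,n]$, so it has a cut $t$ there. For every path constructed for that interval,

$$n/48-1\le\pi(t)-\pi(0)\le5n/8+1.$$

Hence $\pi(t)$ is at cyclic distance more than 2 from the resting state of $\pi$.

Suppose that a gate were useful for three intervals. Let $t_1,t_2,t_3$ be such cuts, and let $\pi_1,\pi_2$ be paths for the first two intervals that use the gate. By Lemma 7, $\pi_1(t_1)$ is within 1 of $\pi_2(t_1)$. This equals $\pi_2(t_3)$, which is within 1 of $\pi_1(t_3)$. But $\pi_1(t_3)$ is the resting state of $\pi_1$, a contradiction.

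The program therefore has $\Omega(\lfloor m/2n\rfloor\,n^3)=\Omega(mn^2)$ gates. □

## 8 Conclusions

For a fixed jump law, log-concavity is the dividing line for cyclic Viterbi decoding. With it, an unknown starting point costs at most a factor $O(\log\log n)$. Without it, the trellis can carry crossing wires, and decoding is at least as hard as finding minimum-weight triangles.

For exact Forward sums with independent emission values, even the linear topology has the complexity of matrix multiplication. When $m\ge6n$, the extra factor is $\Theta(n)$ for monotone programs and $n^{\omega-2+o(1)}$ for general arithmetic.

These results are asymptotic, and we make no claim about practical speed or the numerical stability of the algorithm in Theorem 3. Theorems 3 and 4 do not cover approximate evaluation or fixed alphabets. We do not know whether the factor $\log\log n$ in Theorem 1 can be removed for arbitrary real costs.
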